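# Phase transition created by the zeros of a mixed-state auto-normal dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a mixed auto-normal dynamics, each site is either zero or Gaussian around a linear combination of its neighbours. We ask whether the atom at zero can by itself create several stationary regimes. We therefore study the centred model, with symmetric couplings and no explicit interaction between the zeros. The answer depends on the ratio ρ of the sum of the absolute couplings at a site to the conditional precision. If ρ < 1, then for couplings of any sign the spectral gap is bounded below in terms of ρ alone, whatever the lattice and the weights of the atoms. The homogeneous, finite-range, causal dynamics on $\mathbb Z^d$ then has a single tempered stationary law. For every ρ > 1, we construct such a dynamics on $\mathbb Z^2$, with a large neighbourhood, whose Gaussian part is stable and which has two stationary laws for a suitable weight of the atom. Most sites are zero under the first law, and few under the second. The same coexistence occurs for lattice Matérn fields of high order with an atom at zero.

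**Keywords:** mixed-state variable, auto-models, Markov chain of Markov fields, phase transition, δ-pinning

## 1 Introduction

This paper deals with the behaviour on large lattices of models for data that mix exact zeros with continuous values, such as rainfall records or motion maps. Hardouin and Crivelli [13] describe these data by a Markov chain of Markov fields ([12]) whose transitions are mixed-state auto-models ([14]). They discuss ergodicity on a fixed finite set of sites. Since an image has many sites, one also wants to know whether ergodicity survives when the lattice grows.

Some terms of their auto-normal model make the zeros interact directly, as in an Ising model, and these can obviously produce phases. We remove them, together with the constant term of the mean. What remains is a centred Gaussian autoregression, which we assume stable, with an atom at zero added to the reference measure. *Can this atom alone produce a phase transition?*

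The usual criteria do not decide. The conditional mean of a mixed Gaussian variable has a Lipschitz constant that grows with the weight of the atom, so Dobrushin's contraction fails for heavy atoms. Monotonicity arguments need nonnegative couplings. In statistical mechanics the atom is known as δ-pinning. The works we know concern localisation and decay of correlations for massless gradient and membrane fields ([7], [8], [19]). We found none that gives coexistence for a centred massive field, or bounds uniform in the atoms for couplings of both signs.

In section 2 we define the model, with symmetric couplings, and a space-time version of the dominance condition (AG) of [13], with ratio ρ. Section 3 treats ρ < 1. We bound the correlations between zeros, and deduce rates of convergence that do not depend on the lattice (Theorem 1). In section 4 we give, for each ρ > 1, a stable homogeneous dynamics with two phases (Theorem 2). Thus 1 is the best possible constant in the dominance condition, although for the Gaussian chain stability is all that matters.

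## 2 The mixed auto-normal dynamics

### 2.1 The model

Let $S$ be a finite set, $m(dy)=\delta_0(dy)+dy$ and $\delta^*(y)=\mathbf 1_{y\ne0}$. The chain $X=\{X(t)\}$ has transition $P(x,dy)\propto \exp Q(y\mid x)\,m^{\otimes S}(dy)$, where

$$Q(y\mid x)=\sum_{i\in S}\Big(a_i\delta^*(y_i)-b_iy_i^2+y_i\sum_{l}\varepsilon_{li}x_l\Big)+\sum_{\{i,j\}}k_{ij}y_iy_j ,\qquad \varepsilon_{li}=\varepsilon_{il},\quad b_i>0. \tag{1}$$

This is model (12) of [13] with $c_i=\alpha_{li}=e_{ij}=0$ and symmetric ε. We call $w_i=e^{-a_i}\sqrt{b_i/\pi}$ the *weight* of the atom at $i$. Put $m_i=(\sum_l\varepsilon_{li}x_l+\sum_jk_{ij}y_j)/2b_i$. Given the past and the other sites, $X_i(t)$ is zero with probability

$$\gamma_i=\frac{w_i}{w_i+\exp(b_im_i^2)},$$

and otherwise has law $N(m_i,1/2b_i)$. Our dominance condition is

**(Dρ)** For all $i\in S$, $\ \sum_{j\neq i}|k_{ij}|+\sum_l|\varepsilon_{li}|\le 2\rho\, b_i$.

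Condition (AG) of [13] is the strict inequality with ρ = 1 and the temporal couplings left out.

We call the dynamics *homogeneous causal* if $k=0$, if $a_i$ and $b_i$ are constant, and if $\varepsilon_{li}$ is a finitely supported function of $l-i$. This is the structure used for motion textures in [13]. The sites are then updated independently, so the dynamics is also defined on $\mathbb Z^d$. A law on $\mathbb R^{\mathbb Z^d}$ is *tempered* if it is carried by configurations of at most polynomial growth. This holds whenever its second moments are bounded.

### 2.2 Mixed Gaussian fields

For a positive definite matrix Δ on a finite set $V$ and weights $w_i>0$, let

$$\mu_{\Delta,w}(dx)\propto e^{-x^T\Delta x/2}\prod_{i\in V}\Big(dx_i+w_i\sqrt{2\pi/\Delta_{ii}}\ \delta_0(dx_i)\Big). \tag{2}$$

Rescaling the coordinates preserves the weights, so we may take $\Delta_{ii}=1$ when convenient. We write $\zeta_i=\mathbf 1_{X_i=0}$, and call $A=\{i:X_i\ne0\}$ the *support*. Given $A$, the vector $X_A$ is centred Gaussian, with the principal submatrix $\Delta_A$ as precision. If $\Delta_{ii}=1$, the law of the support is

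$$\nu(A)\propto(\det\Delta_A)^{-1/2}\prod_{i\notin A}w_i .$$

Hence, for $i\in A$,

$$\frac{\nu(A\setminus\{i\})}{\nu(A)}=\frac{w_i}{\sqrt{(\Delta_A^{-1})_{ii}}}\in\Big[w_i\sqrt{\lambda_{\min}(\Delta)},\ w_i\Big]. \tag{3}$$

Let us return to (1). Let $\Delta_0$ have diagonal entries $2b_i$ and off-diagonal entries $-k_{ij}$, and put

$$V=S\times\{0,1\},\qquad \Delta=\begin{pmatrix}\Delta_0&-\varepsilon\\-\varepsilon&\Delta_0\end{pmatrix}. \tag{4}$$

We call the dynamics *stable* if Δ is positive definite. Equivalently, $\Delta_0$ is positive definite and the autoregression matrix $\Delta_0^{-1}\varepsilon$ has spectral radius less than one. In this case $\mu_{\Delta,w}$ is symmetric in the two layers, and equals $\pi(dx)P(x,dy)$ where π is its marginal. So π is reversible, and $\mu_{\Delta,w}$ is the stationary law of two consecutive frames. Condition (Dρ) reads

$$\sum_{j\ne i}|\Delta_{ij}|\le\rho\,\Delta_{ii},\qquad i\in V, \tag{5}$$

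and implies stability if ρ < 1.

We shall use the four functions theorem [1]. If nonnegative functions on a finite distributive lattice satisfy $f_1(a)f_2(b)\le f_3(a\vee b)f_4(a\wedge b)$ for all $a,b$, then $\sum f_1\sum f_2\le\sum f_3\sum f_4$. By exhaustion this also holds on sublattices of $\mathbb Z^n$.

## 3 The dominated dynamics

Throughout this section ρ < 1 and $\eta=1/(1-\rho)$. If Δ satisfies (5), we write its rescaling to unit diagonal as $I-K$. The matrix $|K|=(|K_{ij}|)$ is symmetric, and is similar to a nonnegative matrix with row sums at most ρ. Therefore $\|K\|\le\|\,|K|\,\|\le\rho$, and $\bar G=(I-|K|)^{-1}$ has norm at most η.

### 3.1 Correlations between zeros

We compare the field with the one in which all couplings are made attractive. Newman [18] did this for Ising spin glasses, and Lupu [17] found the corresponding relation for Gaussian fields on metric graphs. To allow arbitrary atoms we use a discrete version, based on the monotonicity of absolute values of height functions ([5]) and on a disagreement exploration ([6]).

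Consider a finite bipartite graph, with even and odd vertices, and a sign $s_e$ on each edge. A *height function* gives each vertex $v$ an integer $h_v$ of the parity of $v$, with $|h_u-s_eh_v|=1$ on each edge $e=uv$. Its weight is $\prod_v\lambda_v(|h_v|)$, where the functions $\lambda_v$ are positive.

Let $\mathbb P^\xi$ be the resulting law given $h=\xi$ on a set $B$. Let $\bar{\mathbb P}^{\bar\xi}$ be the analogous law when all signs are $+1$. We assume that total weights are finite and that boundary values have positive probability.

**Lemma 1** *If $|\xi|\le\bar\xi$ and $|\xi'|\le\bar\xi$ on $B$, then for every vertex $i$,*
$$|\mathbb P^\xi(h_i=0)-\mathbb P^{\xi'}(h_i=0)|\le\bar{\mathbb E}^{\bar\xi}[\operatorname{sgn}h_i].$$

Proof: We first show that $|h|$ under $\mathbb P^\xi$ is stochastically smaller than $|h|$ under $\bar{\mathbb P}^{\bar\xi}$.

Let $r\ge0$ have the right parities, with $|r_u-r_v|=1$ on each edge. If $|h|=r$, the only constraints on the signs of $h$ are the boundary values, and the relation $\operatorname{sgn}h_u=s_e\operatorname{sgn}h_v$ on edges where $r_u,r_v>0$. Let $\chi(r)$ be the indicator that these constraints can be met. It is nonincreasing in $r$ on $\{r_B=|\xi|\}$. Let $n(r)$ be the number of components of $\{r>0\}$ that avoid $B$. The two laws of $|h|$ are proportional to

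$$q(r)=\mathbf 1_{r_B=|\xi|}\,\chi(r)\,2^{n(r)}\prod_v\lambda_v(r_v),\qquad \bar q(r)=\mathbf 1_{r_B=\bar\xi}\,2^{n(r)}\prod_v\lambda_v(r_v).$$

Odd vertices always belong to $\{r>0\}$, so $n$ depends only on the set $O$ of even vertices where $r>0$. Regard the components avoiding $B$ as separate classes, and $B$ together with all other components as one class. Adding $v$ to $O$ changes $n$ by $1-n_v$, where $n_v$ is the number of classes met by the neighbours of $v$. Here the class of $B$ is always counted if $v\in B$.

When $O$ grows, classes only merge, so $n_v$ can only decrease. Hence $n$ is supermodular. The edge constraints on $r$ are preserved by ∨ and ∧. It follows that $\bar q(r)q(r')\le\bar q(r\vee r')q(r\wedge r')$. For an increasing event $U$, the four functions theorem applied to $\bar q,\ q\mathbf 1_U,\ \bar q\mathbf 1_U,\ q$ gives the domination.

We now use induction on the number of vertices outside $B$.

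- If $i\in B$, either $\bar\xi_i=0$ and both sides vanish, or the right side is 1.
- Suppose $i\notin B$, and $\bar\xi$ vanishes at each vertex of $B$ having a neighbour outside $B$. Then ξ and ξ′ also vanish there, so the left side is zero. The right side is zero by symmetry.
- Otherwise some $v\notin B$ has a neighbour in $B$ where $\bar\xi\ge1$, so that $h_v\ge0$ under $\bar{\mathbb P}^{\bar\xi}$. By the domination, we can couple the three values at $v$ so that $|h_v|,|h'_v|\le\bar h_v$. We apply the induction hypothesis on $B\cup\{v\}$ and average. ∎

**Proposition 1** *Assume (5) with ρ < 1. Under $\mu_{\Delta,w}$, for any weights,*
$$|\operatorname{Corr}(\zeta_i,\zeta_j)|\le\bar G_{ij}.$$
*In particular the correlation matrix of the zeros has norm at most η.*

Proof: Since $\bar G_{ii}\geq1$, let $i\ne j$. Write $\mu=\mu_{\Delta,w}$, and let $\bar\mu$ be the field obtained by replacing each off-diagonal entry $\Delta_{uv}$ by $-|\Delta_{uv}|$. We claim that for all $y$,

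$$|\mu(\zeta_i\mid X_j=y)-\mu(\zeta_i\mid X_j=0)|\le\bar\mu(\operatorname{sgn}X_i\mid X_j=|y|). \tag{6}$$

Put $d_u=\Delta_{uu}-\sum_{v\ne u}|\Delta_{uv}|>0$ and $s_{uv}=-\operatorname{sgn}\Delta_{uv}$. Then

$$x^T\Delta x=\sum_ud_ux_u^2+\sum_{\{u,v\}}|\Delta_{uv}|(x_u-s_{uv}x_v)^2 .$$

Fix a mesh $\omega>0$ and declare the sites of $V$ even. Whenever $\Delta_{uv}\neq0$, join $u$ to $v$ by a path of even length $2n_{uv}\sim1/(\omega^2|\Delta_{uv}|)$. One edge of this path has sign $s_{uv}$ and the others have sign $+1$. Take $\lambda\equiv1$ at the new vertices, and

$$\lambda_u(r)=e^{-d_u\omega^2r^2/2}\Big(2\omega+w_u\sqrt{2\pi/\Delta_{uu}}\,\mathbf 1_{r=0}\Big),\qquad u\in V.$$

Summing over the heights inside a path gives $\binom{2n}{n+(h_u-s_{uv}h_v)/2}$, with $n=n_{uv}$. After division by $\binom{2n}{n}$ this is at most 1. It tends to $\exp(-|\Delta_{uv}|(x_u-s_{uv}x_v)^2/2)$ when $\omega\to0$ and $\omega h\to x$.

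Expanding $\prod_u\lambda_u$ gives one Riemann sum for each choice of atoms, and the Gaussian factors give dominated convergence. We apply Lemma 1 with $B=\{j\}$, $\xi_j=2\lfloor y/2\omega\rfloor$, $\xi'_j=0$ and $\bar\xi_j=|\xi_j|$. Letting $\omega\to0$ yields (6).

Now rescale to unit diagonal. Under $\bar\mu$, condition on $X_j=|y|$ and on the support $A\subset V\setminus\{j\}$ of the other coordinates. If $i\in A$, then $X_i$ is Gaussian with variance at least 1 and mean

$$|y|\sum_{n\ge0}\big(|K|_A^n\,|K|_{A,j}\big)_i\in\big[0,\ |y|\,\bar G_{ij}/\bar G_{jj}\big].$$

The upper bound holds because $\bar G_{ij}/\bar G_{jj}$ is the total $|K|$-weight of the walks from $i$ stopped at their first visit to $j$. So the right side of (6) is at most $|y|\bar G_{ij}/\bar G_{jj}$.

Under μ, given $X_j\ne0$, the variable $X_j$ is a mixture of centred Gaussians of variance at most $\bar G_{jj}$. Its mean absolute value is thus at most $\bar G_{jj}^{1/2}\le\bar G_{jj}$. Integrating (6) gives $|\operatorname{Cov}(\zeta_i,\zeta_j)|\le\bar G_{ij}\operatorname{Var}\zeta_j$. We conclude by exchanging $i$ and $j$ and taking the geometric mean of the two bounds. ∎

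### 3.2 Ergodicity of the dynamics

We write KL for the Kullback–Leibler divergence.

**Theorem 1** *Assume that the dynamics (1) satisfies (Dρ) with ρ < 1. Let $W=\max_iw_i$ and*
$$\theta_1=\frac{(1+8\eta^{3/2})^{-\eta}}{6\eta},\qquad\theta_2=\frac{(1+8\eta W)^{-\eta}}{6\eta}.$$
*Then for every $f\in L^2(\pi)$ and every initial law $\pi_0$,*
$$\operatorname{Var}_\pi(Pf)\le(1-\theta_1)\operatorname{Var}_\pi f,\qquad \mathrm{KL}(\pi_0P\mid\pi)\le(1-\theta_2)\,\mathrm{KL}(\pi_0\mid\pi).$$

General results derive entropy factorization from spectral independence of a whole field, see [20]. Proposition 1 controls only the zeros, so we proceed in steps. Step 1 adapts the field localization of [9] and [10], with the entropic argument of [2]. Step 2 uses the decomposition of [4].

Proof: We work under the two-frame law $\mu_{\Delta,w}$, rescaled so that $\Delta=I-K$. Let $\varphi(t)=t^2$ or $\varphi(t)=t\ln t$. Then $\mathcal H(f)=E\varphi(f)-\varphi(Ef)$ is the variance or the entropy, and we put $\theta=\theta_1$ or $\theta_2$ accordingly. By reversibility, both claims read $\mathcal H(Pf)\le(1-\theta)\mathcal H(f)$ for $f=f(X(0))$. By approximation we may assume that $f$ is bounded, and bounded away from zero.

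*Step 1: making the atoms light.* Give each zero site $i$ an independent mark, uniform on $[0,w_i]$. Let $Z_u$ be the set of sites whose mark exceeds $u$, and let $\mathcal F_u$ be generated by $Z_u$ and the marks on it. Under the conditional law $\mu_u$ given $\mathcal F_u$, the field vanishes on $Z_u$. On the other sites it is the mixed field with matrix $\Delta_{V\setminus Z_u}$ and weights $w_i\wedge u$. This matrix still satisfies (5).

Let $I_u=\{i\notin Z_u:w_i>u\}$. As $u$ decreases, each $i\in I_u$ joins $Z_u$ at rate $p_i/u$, where $p_i=\mu_u(\zeta_i)$. The martingale $f_u=\mu_u(f)$ then jumps to $f_u^i=\mu_u(f\mid\zeta_i=1)$. Put $v(u)=E\,\mathcal H(f\mid\mathcal F_u)$. This function is continuous, equals $\mathcal H(f)$ for $u\ge W$, and outside finitely many points satisfies

$$v'(u)=\frac1uE[T_u],\qquad T_u=\sum_{i\in I_u}p_i\big\{\varphi(f_u^i)-\varphi(f_u)-\varphi'(f_u)(f_u^i-f_u)\big\}. \tag{7}$$

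For the variance, $T_u=\sum_i\operatorname{Cov}_{\mu_u}(f,\zeta_i)^2/p_i$. By (3), $1-p_i\le\sqrt\eta/(u+\sqrt\eta)$. Hence Proposition 1 gives

$$T_u\le\frac{\sqrt\eta}{u+\sqrt\eta}\sum_{i\in I_u}\frac{\operatorname{Cov}_{\mu_u}(f,\zeta_i)^2}{p_i(1-p_i)}\le\frac{\eta^{3/2}}{u+\sqrt\eta}\,\mathcal H(f\mid\mathcal F_u).$$

For the entropy, put $q_i=\mu_u(f\zeta_i)/f_u$. Writing kl for the divergence between Bernoulli laws,

$$T_u=f_u\sum_{i\in I_u}\Big(q_i\ln\frac{q_i}{p_i}-q_i+p_i\Big)\le f_u\sum_{i\in I_u}\mathrm{kl}(q_i,p_i).$$

Let $\Psi(t)=\ln\mu_u(\exp\sum_{i\in I_u}t_i\zeta_i)$. Its gradient is a diffeomorphism onto $(0,1)^{I_u}$. Exponential tilting only changes the weights, so Proposition 1 bounds $\nabla^2\Psi(t)$ for every $t$. The Legendre transform therefore satisfies

$$\eta\,\nabla^2\Psi^*(r)\ge\operatorname{diag}\Big(\frac1{r_i(1-r_i)}\Big)=\nabla^2\sum_i\mathrm{kl}(r_i,p_i).$$

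Both functions of $r$ vanish at $p$, together with their gradients. So $\sum_i\mathrm{kl}(q_i,p_i)\le\eta\Psi^*(q)$. The variational formula for entropy gives $f_u\Psi^*(q)\le\mathcal H(f\mid\mathcal F_u)$. Thus $T_u\le\eta\,\mathcal H(f\mid\mathcal F_u)$.

Put $u_0=1/(8\eta)$. Integrating (7) over $u\geq u_0$ gives, in both cases,

$$v(u_0)\ge6\eta\,\theta\,\mathcal H(f). \tag{8}$$

*Step 2: light atoms.* We work under $\mu_{u_0}$, on the remaining sites. Let $J=I+K$, restricted to these sites. Given $X$, draw $Y\sim N(JX,J)$. Given $Y$, the coordinates of $X$ are independent, with laws proportional to

$$e^{-x^2+Y_ix}\big(dx+\sqrt{2\pi}\,(w_i\wedge u_0)\,\delta_0(dx)\big).$$

Such a law has an atom of mass $\gamma\le\sqrt2\,u_0e^{-Y_i^2/4}$. Whatever $Y_i$, its variance is

$$\frac{1-\gamma}2+\gamma(1-\gamma)\frac{Y_i^2}4\le\frac12+u_0\le\frac58 .$$

Minus the log-density of $Y$ has Hessian

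$$J^{-1}-\operatorname{Cov}(X\mid Y)\ge\Big(\frac1{1+\rho}-\frac12-u_0\Big)I\ge u_0I .$$

Let $F(Y)=E[f\mid Y]$. The Bakry–Émery criterion ([3]) gives $\operatorname{Var}F\le u_0^{-1}E|\nabla F|^2$ and $\operatorname{Ent}F\le(2u_0)^{-1}E[|\nabla F|^2/F]$.

Now $\nabla F=\operatorname{Cov}(f,X\mid Y)$, so $|\nabla F|^2\le\frac58\operatorname{Var}(f\mid Y)$. The bound $5/8$ holds under every linear tilt, so $X$ given $Y$ is sub-Gaussian with that constant. The entropy inequality then gives $|\nabla F|^2/F\le\frac54\operatorname{Ent}(f\mid Y)$. In both cases $\mathcal H(F)\le5\eta\,E\,\mathcal H(f\mid Y)$. Hence, under $\mu_{u_0}$,

$$\mathcal H(f)=\mathcal H(F)+E\,\mathcal H(f\mid Y)\le6\eta\,E\,\mathcal H(f\mid Y). \tag{9}$$

*Step 3.* Let $\mathcal G$ be generated by $\mathcal F_{u_0}$ and $Y$. Given $\mathcal G$, the two frames are independent. By (8), (9) and Jensen's inequality,

$$\theta\,\mathcal H(f)\le E\,\mathcal H(f\mid\mathcal G)=E\,\mathcal H(f\mid\mathcal G,X(1))\le E\,\mathcal H(f\mid X(1))=\mathcal H(f)-\mathcal H(Pf).\qquad∎$$

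**Corollary 1** *A homogeneous causal dynamics on $\mathbb Z^d$ satisfying (Dρ) with ρ < 1 has a unique tempered stationary law, whatever the weight $w$ of the atom. From any initial configuration of polynomial growth, $X(t)$ converges to this law exponentially fast, in total variation on each finite window.*

Proof: Rescale so that $b=1/2$. Let $P_S$ be the dynamics restricted to a finite box $S$, and $\pi_S$ its reversible law. The laws $P_S(x,\cdot)$ form a product exponential family with natural parameter $\varepsilon x$, whose coordinates have variance at most $1+w$. Hence

$$\mathrm{KL}(P_S(x,\cdot)\mid P_S(x',\cdot))\le\tfrac12(1+w)\,|x-x'|^2 .$$

Averaging over $x'\sim\pi_S$ and using convexity gives $\mathrm{KL}(P_S(x,\cdot)\mid\pi_S)\le\frac12(1+w)(|x_S|^2+\eta|S|)$.

Fix a window Λ, and let $r$ be the range of ε. Take a box $S$ of side $O(t)$ containing the $r(t+1)$-neighbourhood of Λ. At times $t$ and $t+1$, the finite and infinite dynamics started from $x$ have the same law on Λ. By Theorem 1 and Pinsker's inequality, both of these laws are within $Ct^C(1-\theta_2)^{t/2}$ of the marginal of $\pi_S$, where $C$ does not depend on $t$.

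The law of $X_\Lambda(t)$ thus converges exponentially fast. Its limit is also the limit of the marginals of $\pi_S$, so it does not depend on $x$ and has second moments at most η. The limiting law is stationary because the transition is local. Uniqueness follows by integrating the convergence against any tempered stationary law. ∎

## 4 A stable dynamics with two phases

### 4.1 The example

Let $\mathcal A$ be the adjacency matrix of $\mathbb Z^2$, or of the torus $S_N=(\mathbb Z/N\mathbb Z)^2$, and put $M=\frac23I-\frac1{12}\mathcal A$. The spectrum of $M$ lies in $[1/3,1]$. Its power $M^L$ is the precision matrix of a lattice Matérn field of order $L$ ([16]). For $0<\tau\le1$, we consider the homogeneous causal dynamics with

$$b=\tfrac12,\qquad\varepsilon=I-\tau M^L. \tag{10}$$

The spectrum of ε lies in $[0,1-\tau3^{-L}]$, so the dynamics is stable uniformly in the lattice. The absolute row sums of $M$ equal 1, so (Dρ) holds with $\rho=1+\tau$.

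**Theorem 2** *Let $0<\tau\le1$ and $0<\kappa<1/2$. For every sufficiently large $L$, the following hold.*

*(i) For some weight $w_*>0$, the dynamics (10) on $\mathbb Z^2$ has two translation invariant reversible laws $\pi^0$ and $\pi^1$, with finite second moments, such that*
$$\pi^0(X_i=0)\ge1-\kappa,\qquad\pi^1(X_i=0)\le\kappa .$$

*(ii) For every large $N$ there is a weight $w_N\in[1,(3^L/\tau)^{1/2}]$ such that, on $S_N$, the proportion $f$ of zeros satisfies $\operatorname{Var}_\pi(Pf)\ge(1-2N^{-2})\operatorname{Var}_\pi f>0$.*

*(iii) For some constant weight, the specification (2) with $\Delta=M^L$ on $\mathbb Z^2$ has two translation invariant Gibbs measures, with finite second moments, satisfying the inequalities in (i).*

Since τ is arbitrary, neither Theorem 1 nor Corollary 1 extends to any ρ > 1, even with other constants and under uniform stability.

We work on $V=S_N\times\{0,1\}$, with $N$ large compared with $R=L^3$. We give $V$ the product graph structure: edges join nearest neighbours in a layer, and the two copies of a site. For $A\subset V$, let $\partial A$ be the set of edges between $A$ and $A^c$. The letter $C$ denotes absolute constants.

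The matrix Δ of (4) acts as $\tau M^L$ on vectors $(x,x)$, and as $2I-\tau M^L$ on vectors $(x,-x)$. Its spectrum lies in $[\tau3^{-L},2]$, and its range is at most $L+1$. It commutes with translations and with the exchange of layers, which together act transitively on $V$. So $\ln\Delta$ has constant diagonal, and the law of the support can be written

$$\nu(A)=\frac{z^{|A|}e^{-\Phi(A)}}{\Xi},\qquad\Phi(A)=\frac12\Big(\ln\det\Delta_A-\sum_{v\in A}(\ln\Delta)_{vv}\Big).$$

Here $z$ is proportional to $1/w$, and Ξ is the normalizing constant. Note that $\Phi(\emptyset)=\Phi(V)=0$.

### 4.2 The energy of a support

We show that Φ behaves like a large surface energy.

**Lemma 2** *For $L$ large, $\Phi(A)\ge10^{-4}L\,|\partial A|$ for all $A\subset V$.*

Proof: Let $T=\Delta^{1/L}$, so that $\|T\|\le2$. As $L\to\infty$, uniformly in $N$, $T$ converges in norm to

$$\frac12\begin{pmatrix}M+I&M-I\\M-I&M+I\end{pmatrix}.$$

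On the edges of $V$ this matrix has entries $-1/24$ and $-1/6$. So $|T_{uv}|\ge1/25$ on each edge, for $L$ large.

Write $T=U\operatorname{diag}(\lambda)U^T$ with $U$ orthogonal. By the Cauchy–Binet formula,

$$\det(T^n)_A=\sum_{|J|=|A|}(\det U_{A,J})^2\prod_{j\in J}\lambda_j^n ,$$

and the coefficients sum to 1. Jensen's inequality gives $\det\Delta_A\ge(\det T_A)^L$. Therefore

$$\frac{2\Phi(A)}L\ge\ln\det T_A-\operatorname{tr}(\ln T)_A=\int_0^\infty\operatorname{tr}\Big[\big((T+s)^{-1}\big)_A-(T_A+s)^{-1}\Big]ds .$$

Put $D=T_A+s$ and $D'=T_{A,A^c}(T_{A^c}+s)^{-1}T_{A^c,A}$. By Schur's formula the bracket equals $(D-D')^{-1}-D^{-1}$, which is at least $D^{-1}D'D^{-1}$. Its trace is thus at least $(2+s)^{-3}\|T_{A,A^c}\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. The integral is at least $|\partial A|/(8\cdot625)$. ∎

**Lemma 3** *For $L$ large, if $H\subset B\subset V$ and $\operatorname{dist}(H,B^c)>R$, then*
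$$\Phi(B\setminus H)\ge\Phi(B)+\Phi(V\setminus H)-|\partial B| .$$

Proof: Let $G=\Delta^{-1}$ and $Z=B^c$. Jacobi's identity $\det\Delta_{V\setminus Z}=\det\Delta\,\det G_Z$, applied to $Z$, $H$ and $Z\cup H$, gives

$$\Phi(B)+\Phi(V\setminus H)-\Phi(B\setminus H)=-\tfrac12\ln\det(I-\Omega\Omega^T),\qquad\Omega=G_Z^{-1/2}G_{Z,H}G_H^{-1/2}. \tag{11}$$

The spectrum of $G$ lies in $[1/2,3^L/\tau]$, and so do the spectra of its principal submatrices and of their Schur complements. Hence $I-\Omega\Omega^T\ge\frac12\tau3^{-L}I$ and $\|\Omega\|_F\le2\|G_{Z,H}\|_F$. Since $-\ln(1-t)\le t/(1-t)$, the quantity (11) is at most $4\tau^{-1}3^L\|G_{Z,H}\|_F^2$.

The blocks of $G$ are $\frac12\big(\tau^{-1}M^{-L}\pm(2I-\tau M^L)^{-1}\big)$. Consider two sites of $S_N$ at distance $n$. We have $M^{-L}=g(\mathcal A/4)$ with $g(t)=(3/(2-t))^L$, and $|g|\le6^L$ on $|t|=3/2$. By Cauchy's estimates, the corresponding entry of $M^{-L}$ is at most $3\cdot6^L(2/3)^n$. In the series $(2I-\tau M^L)^{-1}=\sum_j2^{-j-1}\tau^jM^{Lj}$, only the terms with $j\ge n/L$ contribute, so that entry is at most $2^{-n/L}$ in absolute value. For $L\geq2$ we obtain

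$$|G_{uv}|\le\tau^{-1}6^{L+1}\,2^{-\operatorname{dist}(u,v)/L}.$$

A geodesic from $Z$ to $H$ crosses $\partial B$, and a given edge lies on geodesics for at most $Cn^4$ pairs at distance $n$. So (11) is at most

$$C\tau^{-3}\,108^L\,|\partial B|\sum_{n>L^3}n^4\,4^{-n/L},$$

which is at most $|\partial B|$ for $L$ large. ∎

### 4.3 Contours

No symmetry exchanges zero and nonzero sites, so we cannot remove a contour by flipping its interior. We use instead the log-supermodularity of ν, noted for the pinned membrane model in [19], and the averaging behind Shearer's inequality ([11]). The resulting bound holds for every weight, so the transition need not be located first.

For a set Γ of edges, let $\Gamma^+$ be the set of vertices within distance $R$ of an endpoint of an edge of Γ. Let $E_B$ be the event that the support $A$ coincides with $B$ on $(\partial B)^+$. Put $\beta=10^{-4}L-1$.

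**Lemma 4** *For $L$ large, every weight $w$ and every $B\subset V$, we have $\nu(E_B)\le e^{-\beta|\partial B|}$.*

Proof: For $U\subset V$, define

$$F_0(U)=\ln\sum_{I\subset U}z^{|I|}e^{-\Phi(I)},\qquad F_1(U)=\ln\sum_{H\subset U}z^{|U|-|H|}e^{-\Phi(V\setminus H)}.$$

Both functions vanish at ∅ and equal $\ln\Xi$ at $V$. The Hadamard–Fischer inequality

$$\det\Delta_{A\cup A'}\det\Delta_{A\cap A'}\le\det\Delta_A\det\Delta_{A'}$$

says that Φ is submodular. By the four functions theorem, $F_0$ and $F_1$ are supermodular.

Let $F$ be either of them. Order $V$, and put $t_v=F(\{u\le v\})-F(\{u<v\})$. Supermodularity gives $F(U)\le\sum_{v\in U}t_v$, while $\sum_{v\in V}t_v=\ln\Xi$. The function $F$ is invariant under a transitive group. Averaging over the images of $U$ gives $F(U)\le|U|\,|V|^{-1}\ln\Xi$. In particular

$$F_0(B^c)+F_1(B)\le\ln\Xi . \tag{12}$$

Let $A\in E_B$, $I=A\setminus B$ and $H=B\setminus A$. Then $\operatorname{dist}(I,B)>R$ and $\operatorname{dist}(H,B^c)>R$. The finite range of Δ and Lemma 3 give

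$$\Phi(A)=\Phi(I)+\Phi(B\setminus H)\ge\Phi(I)+\Phi(V\setminus H)+\Phi(B)-|\partial B| .$$

Also $|A|=|I|+|B|-|H|$. We sum over $I\subset B^c$ and $H\subset B$, and conclude by (12) and Lemma 2. ∎

**Proposition 2** *Let $\kappa'>0$. For $L$ large and then $N$ large, $\nu(\zeta_u\ne\zeta_v)\le\kappa'$ for all $u,v\in V$ and all weights $w$.*

Proof: Call two edges $e,e'$ *linked* if $\{e\}^+$ meets $\{e'\}^+$. The *contours* of $A$ are the components of $\partial A$ for this relation. For a contour Γ, the set $\Gamma^+$ is connected, and contains no endpoint of an edge of another contour.

A *box* is a set $\Lambda\times\{0,1\}$, where Λ is a square of side at most $N/2$. We call Γ *small* if $\Gamma^+$ lies in a box, and *large* otherwise.

Each unit square of $V$ contains an even number of edges of $\partial A$, all in the same contour. Modulo 2, the cycles of $V$ are generated by the unit squares and by two straight loops around the torus, which can be chosen outside any given box. So a small contour Γ meets every cycle evenly, and is therefore the boundary of a set.

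The complement of a box containing $\Gamma^+$ is connected, so it lies on one side of Γ, namely the larger one. Let $\operatorname{Int}\Gamma$ be the other side. It lies in every box containing $\Gamma^+$. The set $A\,\triangle\operatorname{Int}\Gamma$ has no boundary edge within $\Gamma^+$. Hence $A\in E_B$ for $B=\operatorname{Int}\Gamma$ or for its complement. By Lemma 4, a given small contour occurs with probability at most $2e^{-\beta|\Gamma|}$.

Next let $B$ be the symmetric difference of $A$ and of the interiors of all its small contours. Then $\partial B$ is the union of the large contours. If Γ′ is large and Γ is small, the connected set $\Gamma'^+$ lies on one side of Γ. It fits in no box, so it avoids $\operatorname{Int}\Gamma$. Thus $A\in E_B$. Since $\partial B$ determines $B$ up to complement, a given family is the family of all large contours with probability at most $2\prod_\Gamma e^{-\beta|\Gamma|}$.

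If there is no large contour, then $B$ is ∅ or $V$. In that case $\zeta_u\ne\zeta_v$ forces $u$ or $v$ to lie in the interior of a small contour.

It remains to count. If Γ has $n$ edges, then $\Gamma^+$ has diameter at most $3Rn$. If Γ is large, this forces $N\le CRn$. So if Γ is large, or has a given vertex in its interior, it is within distance $CRn$ of that vertex. Each edge is linked to at most $CR^2$ others. The number of such sets Γ is therefore at most $C(Rn)^2(CR^2)^n$, which is at most $(CR^4)^n$ for a larger $C$. With $\Sigma=\sum_{n\ge1}(CR^4e^{-\beta})^n$, we obtain

$$\nu(\zeta_u\ne\zeta_v)\le4\Sigma+2(e^\Sigma-1).$$

Since $R=L^3$ and β is linear in $L$, Σ tends to 0 as $L\to\infty$. ∎

### 4.4 The two phases

The passage from Proposition 2 to coexistence follows the idea of [15].

Proof of Theorem 2: We apply Proposition 2 with $\kappa'=\kappa/4$. By (3) and continuity, there is a weight $w_N\in[1,(3^L/\tau)^{1/2}]$ for which $\nu(\zeta_v=1)=1/2$ at every $v$.

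(ii) The proportion $f$ of zeros in a frame satisfies $Ef=1/2$ and $Ef(1-f)\le\kappa'/2$. Hence $\operatorname{Var}f\ge1/8$. Given $X(0)$, the sites of $X(1)$ are independent, so

$$\operatorname{Var}f-\operatorname{Var}Pf=E\operatorname{Var}\big(f(X(1))\mid X(0)\big)\le\frac1{4N^2}.$$

This proves (ii).

(i) Extend the two-frame laws periodically to $\mathbb Z^2$, recording at each vertex the pair $(X_v,\zeta_v)\in\mathbb R\times\{0,1\}$. Second moments are at most $3^L/\tau$, so the laws are tight. Along a subsequence they converge weakly and $w_N\to w_*$.

The limit is translation invariant, symmetric in the two frames, and has finite second moments. The conditional law of $(X(1),\zeta(1))$ on a finite window is a continuous function of $w$ and of finitely many coordinates of $X(0)$. So the limit has the form $\pi(dx)P(x,dy)$, where $P$ has weight $w_*$, and ζ still indicates the zeros.

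By the ergodic theorem, the proportion of zeros in $[-n,n]^2\times\{0,1\}$ converges almost surely to a variable φ. It satisfies $E\phi=1/2$ and $E\phi(1-\phi)\le\kappa'/2$. Hence

$$E\,|\phi-\mathbf 1_{\phi>1/2}|\le\kappa' .$$

Both $\{\phi>1/2\}$ and its complement thus have probability at least $1/4$. The conditional means of φ on these events are within $4\kappa'=\kappa$ of 1 and of 0 respectively.

We check that conditioning on these events preserves the dynamics. Let $g(x)$ be the upper limit of the averages of $\frac12(\mathbf 1_{x_i=0}+\gamma_i(x))$ over $i\in[-n,n]^2$. Conditional independence and the strong law of large numbers give $\phi=g(X(0))$ almost surely. By symmetry, also $\phi=g(X(1))$.

Each conditioned two-frame law is therefore symmetric, translation invariant, and has transition $P$. We take $\pi^0=\pi(\cdot\mid g>1/2)$ and $\pi^1=\pi(\cdot\mid g\le1/2)$.

(iii) Take $V=S_N$ and $\Delta=M^L$. Then $T=M$ and $G=M^{-L}$ satisfy all the bounds used above, with τ = 1. Lemmas 2–4 and Proposition 2 thus hold with the same proofs.

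Choose $w_N$ and a limit law as in (i). The specification is local and continuous, so the limit is a Gibbs measure. The event $\{\phi>1/2\}$ is a translation invariant tail event. Conditioning on it and on its complement gives the two Gibbs measures. ∎

## 5 Comments

Theorem 2 shows that one set of parameters may describe two very different motion textures, one nearly still and one moving nearly everywhere. The spectrum of the autoregression does not rule this out, whereas (Dρ) with ρ < 1 does, and can be read directly from the coefficients.

Our example needs a large neighbourhood, and we do not know whether coexistence occurs for the nine-point neighbourhood of [13]. We have not treated ρ = 1 or nonsymmetric temporal couplings. The models fitted in [13] have nonzero $c$ and α, so Theorem 1 does not apply to them as they stand. We have not tried to optimize the constants $\theta_1$ and $\theta_2$.
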